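\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\Qs}{\mathbf{Q}}
\DeclareMathOperator{\Var}{Var}

\title{Constant-factor optimal buffering penalties\\
  for storage with smooth market impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We consider stores which trade at known, time-varying prices while
  absorbing random shocks.  The \emph{cost of uncertainty} is the
  optimal expected cost less the optimal cost in the absence of
  shocks.  We assume that trading costs have curvature bounded above
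  and below, which excludes hard rate limits and the kink caused by
  round-trip losses.  We also assume that shocks are independent and
  centred, with comparable second and fourth moments, and that final
  levels are prescribed.  We give an explicit deterministic convex
  problem, with an inverse-square charge on reserves, whose value
  determines the cost of uncertainty to within a constant factor.
  Re-solving this problem in each period attains that cost to within
  the same factor.  The factor depends only on the curvature and
  moment ratios, and not on the prices, capacities, convex shortfall
  costs, horizon or number of stores.  For a single store we then
  construct convex penalties on the level for which the re-solving
  scheme of Cruise and Zachary has a guarantee of the same kind.
  These penalties depend on the prices.  We show that, already for
  quadratic costs and unit shocks, every fixed convex penalty on the
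  level loses, for some prices, a factor which grows as a power of the
  capacity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A store earns most from arbitrage when it is filled and emptied
completely, but it can absorb shocks only while it is neither full nor
empty.  The exact balance between these two uses is given by a
stochastic dynamic programme.  This has no closed form when prices
vary in time, and its size grows exponentially with the number of
stores.  It is therefore common to plan as if there were no
uncertainty, to add a penalty which keeps the plan away from the
capacity limits, and to plan again as shocks arrive.

Cruise and Zachary~\cite{CZ}, building on~\cite{CFGZ}, put this
practice on a formal footing for a single store.  They minimise
$\sum_t[C_t(x_t)+A_t(s_t)]$, where $x_t$ is the trade and $s_t$ the
level at time~$t$, and they re-solve after each shock.  The control is
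exactly optimal if $A_t$ is the true expected additional cost of a
shock.  However, that function is defined through the optimal control
itself, and need not be convex, as their algorithm requires.  They
propose approximations based on coupling, and their examples use the
penalties $ae^{-\kappa s}$ and $b/s$.  They give no bound on the
resulting loss.  It is thus natural to ask which penalty should be
used, and whether any convex penalty is reliable for all price
sequences.

There is a substantial literature on related questions.  Buffering
policies are studied in~\cite{BGK,GTL,PROD,SE}.  Perkins and
Powell~\cite{PP} tune modified deterministic problems by simulation.
Guarantees with an additive error are known for greedy control of
storage networks~\cite{QCYR}, for certainty-equivalent control of
convex problems~\cite{YR}, and for first-order methods in policy
space~\cite{ZJ}.  The error due to truncating the horizon is treated
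in~\cite{SNA} for linear-quadratic systems, and trading with storage
under random prices is treated in~\cite{AKK}.  In probability theory,
the least quadratic cost of keeping a Brownian motion in a fixed
interval is known to be proportional to the inverse square of the
width~\cite{LS}, and the behaviour of a Brownian motion pressed
against a smooth barrier is described in~\cite{FS}.  We know of no
earlier result which compares a penalised deterministic scheme with
the optimal control to within a constant multiple of the cost of
uncertainty, uniformly over price sequences.  This is a demanding
comparison.  The cost of uncertainty may be arbitrarily small beside
the arbitrage profit, and its order of magnitude depends on the shape
of the prices (see Section~\ref{sec:examples}).

In the present paper we obtain such a comparison.  We assume smooth
and strongly convex trading costs, independent centred shocks with
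comparable second and fourth moments, and prescribed final levels.  We
let the deterministic plan choose, along with the level of each store,
a reserve of energy below it and a reserve of space above it.  Each
reserve $r_t$ is charged a premium of order
\[
  \Gamma\Bigl[(r_{t+1}-r_t)^2+\frac{\sigma^4}{(r_t+\sigma)^2}\Bigr],
\]
where $\Gamma$ measures market impact and $\sigma$ the size of the
shocks.  We show that this premium covers the expected cost of the
shocks, and that every control must pay a fixed fraction of it.  The
use of a band of variable width is familiar from tube-based predictive
control~\cite{LCRM}, and that of barriers from~\cite{WH}.  Bounding
the cost of re-solving by exhibiting one feasible continuation is also
standard~\cite{Ber}.  The form of the premium is suggested by the
decomposition of the control energy of a diffusion into kinetic energy
and Fisher information~\cite{CGP}.

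Our results do not cover the whole model of~\cite{CZ}, which also
allows hard rate limits and a kink in the trading cost at zero.  Our
numerical constants are large, and we have not tried to optimise them.

Section~\ref{sec:problem} gives the model.  In
Section~\ref{sec:reserve} we define the deterministic problem and
bound the cost of re-solving it.  In Section~\ref{sec:char} we prove
the matching lower bound and the main result,
Theorem~\ref{thm:main}.  In Section~\ref{sec:A} we construct
functions~$A_t$ for the scheme of~\cite{CZ}, and in
Section~\ref{sec:fixed} we show that no fixed convex function of the
level can replace them.  Section~\ref{sec:examples} contains examples.

\section{Problem formulation}
\label{sec:problem}

There are stores $i=1,\dots,d$ and periods $t=1,\dots,T$.  The level
of store~$i$ at the end of period~$t$ must lie in a compact
interval~$K_{it}$, typically $[0,E_i]$.  The intervals $K_{i0}$ and
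$K_{iT}$ are single points, so that the initial and final levels are
given.  In period~$t$ a vector of shocks $\xi_t$ is observed, a vector
of trades $X_t$ is chosen, and the vector of levels becomes
\[
  S_t=S_{t-1}+\xi_t+X_t\in K_t:=\prod_iK_{it}.
\]
In particular any shortfall or overflow must be made good by trading.
A \emph{control} specifies each $S_t\in K_t$ as a measurable function
of $\xi_1,\dots,\xi_t$.  Its cost is
\begin{equation}
  \label{eq:J}
  J=\E\sum_{t=1}^T\Bigl[C_t(X_t)+\sum_iB_{it}(S_{it})\Bigr].
\end{equation}
The functions $B_{it}:\R\to\R$ are convex and differentiable, and are
otherwise arbitrary.  They may be zero.  They may also represent the
expected cost of failing to meet an emergency from a given level, as
in~\cite{CZ}.

We assume throughout that there are constants $\Gamma_i,\sigma_i>0$,
$\kappa\ge1$ and $\nu\in(0,1]$ for which the following hold.
\begin{itemize}
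\item[(C)] For each $t$, the function
  $C_t(x)-\frac1{2\kappa}\sum_i\Gamma_ix_i^2$ is finite and convex on
  $\R^d$.  For each $i$, the function $C_t(x)-\frac12\Gamma_ix_i^2$ is
  concave in the single variable $x_i$.
\item[(S)] The shocks $\xi_{it}$ are independent, with
  $\E\xi_{it}=0$, $\E\xi_{it}^2\ge\nu\sigma_i^2$ and
  $\E\xi_{it}^4\le\sigma_i^4$.
\end{itemize}
Condition~(C) makes $C_t$ differentiable and places no restriction on
its linear part, that is, on the prices.

\begin{remark}
  Only the diagonal of the Hessian of $C_t$ is bounded above.  Suppose
  for example that the stores share a market, with
  $C_t(x)=c_t\cdot x+\frac\gamma2|x|^2+\frac{\gamma'}2(\sum_ix_i)^2$,
  where $\gamma>0$ and $\gamma'\ge0$.  Then we may take
  $\kappa=1+\gamma'/\gamma$ for every~$d$.
\end{remark}

Let $V$ be the infimum of $J$ over all controls.  Let $D$ be the
minimum cost when all shocks are replaced by zero, and let $s^0$ be
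the unique path of levels which attains it.  The \emph{cost of
  uncertainty} is
\[
  G=V-D.
\]
For any sequence $s$ write $\Delta s_t=s_t-s_{t-1}$.  Let $L_{it}$ be
the tangent line to $B_{it}$ at $s^0_{it}$, let
$\hat B_{it}=B_{it}-L_{it}\ge0$, and define
\[
  \Phi(s)=\sum_{t=1}^T\Bigl[C_t(\Delta s_t)+\sum_iL_{it}(s_{it})\Bigr].
\]
The convex function $\Phi$ has the same value and gradient at $s^0$ as
the shock-free cost.  Hence
\begin{equation}
  \label{eq:Phi}
  \Phi(s)\ge\Phi(s^0)=D\qquad\text{whenever $s_t\in K_t$ for all $t$.}
\end{equation}
All our statements are unaffected by changing the unit of energy in
any store.  In the proofs we therefore take every $\sigma_i=1$.

\section{The reserve problem}
\label{sec:reserve}

Define the \emph{premium}
\begin{equation}
  \label{eq:premium}
  \Pi_i(r,r')=8\Gamma_i\Bigl[\frac{(r'-r)^2}{36}
    +\frac{36\,\sigma_i^4}{(r+\sigma_i)^2}\Bigr],
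\end{equation}
and the following deterministic convex problem.
\begin{itemize}
\item[$\Qs$:] choose levels $s_{it}$ and reserves $r^\pm_{it}\ge0$,
  with $s_{it}\pm r^\pm_{it}\in K_{it}$ for $0\le t\le T$, so as to
  minimise
  \begin{equation}
    \label{eq:Q}
    \Phi(s)+\sum_{t=1}^T\sum_i\max_\pm\hat B_{it}(s_{it}\pm r^\pm_{it})
    +\sum_{t=0}^{T-1}\sum_i\sum_\pm\Pi_i(r^\pm_{it},r^\pm_{i,t+1}).
  \end{equation}
\end{itemize}
Let $Q$ be its value.  We call $[s_{it}-r^-_{it},\,s_{it}+r^+_{it}]$
the \emph{band}.  By convexity the maximum in~\eqref{eq:Q} is the
maximum of $\hat B_{it}$ over the band.  When the $B_{it}$ vanish, the
objective is just the trading cost plus the premiums, and the latter
do not involve the prices.

For $t\ge1$ let $\Qs_t(y)$ be the problem obtained by keeping only the
variables, and the terms of each sum, with time index at least~$t$,
and by putting $s_{t-1}=y$.  Its objective is strictly convex on a
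compact feasible set which does not depend on $y$.  Its solution is
therefore unique and continuous in~$y$.  The \emph{re-solving control}
solves $\Qs_t(S_{t-1}+\xi_t)$ in each period~$t$ and sets $S_t=s_t$.
Let $J_\Qs$ be its cost~\eqref{eq:J}.  The premiums are notional and
form no part of this cost.

We bound $J_\Qs$ by coupling a disturbed path to the undisturbed one,
as proposed in~\cite{CZ}.  Suppose that one store is at level $s_t$
with a plan $(s_u)_{u>t}$, and receives a shock $\xi$ in period
$t+1$.  Fix $\theta>0$ and an integer $n$ with $0\le n<T-t$.  Let
$\xi^\theta$ be the point of $[-\theta,\theta]$ nearest to $\xi$, and
put
\[
  \eta=\xi^\theta-\E\xi^\theta,\qquad
  \phi_j=\Bigl(1-\frac j{n+1}\Bigr)^+ .
\]
The \emph{$(n,\theta)$-coupling} replaces $s_{t+j}$ by
$s_{t+j}+\phi_j\eta$ for all $j\ge1$.  Thus it cancels the large part
of the shock at once and the remainder over $n+1$ periods.  When $n=0$
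the planned levels do not change.

\begin{lemma}
  \label{lem:couple}
  Suppose that $\E\xi=0$ and $\E\xi^4\le1$.  Then $|\eta|\le2\theta$,
  $\E\eta^2\le1$ and $\sum_{j\ge1}\phi_j^2\le n/3$.  The changes to the
  planned trades have mean zero, and the sum of their second moments
  is at most
  \[
    \frac1{8\theta^2}+\frac3{2(n+1)}.
  \]
\end{lemma}

\begin{proof}
  The first two bounds are clear, and
  $\sum_{j\ge1}\phi_j^2=n(2n+1)/(6(n+1))$.  The trade in period $t+1$
  changes by $-(\xi-\eta)-\eta/(n+1)$, and each of the next $n$ trades
  changes by $-\eta/(n+1)$.  If $n=0$ the sum is $\E\xi^2\le1$.  In
  general, since $(|x|-\theta)^+\le x^2/(4\theta)$, we have
  $\E(\xi-\eta)^2=\Var(\xi-\xi^\theta)\le1/(16\theta^2)$.  The sum is
  therefore at most $1/(8\theta^2)+(n+2)/(n+1)^2$, which gives the
  result for $n\ge1$.
\end{proof}

\begin{theorem}
  \label{thm:upper}
  Under \textup{(C)} and \textup{(S)}, we have $J_\Qs\le Q$.
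\end{theorem}

\begin{proof}
  Let $W_t$ be the value of the problem solved in period $t$, with
  $W_0=Q$.  Fix $0\le t<T$, condition on $\xi_1,\dots,\xi_t$, and
  consider the solution of that problem.  Fix a store, omit its index,
  and write $R^\pm_u=r^\pm_u+1$.  The premiums of this store with
  index $t$ add up to $8\Gamma p$, where
  \[
    p=\sum_\pm\Bigl[\frac{(R^\pm_{t+1}-R^\pm_t)^2}{36}
      +\frac{36}{(R^\pm_t)^2}\Bigr].
  \]
  Put $n=\lfloor1/(4p)\rfloor$ and $\theta=1/(4\sqrt p)$.

  We first show that, for either sign,
  \begin{equation}
    \label{eq:window}
    R_{t+j}\ge R_t/2,\qquad 0\le j\le\min(n,T-t).
  \end{equation}
  Let $t<u<T$.  If $r_u>0$, then decreasing $r_u$ shrinks the band.
  This is feasible and does not increase the maximum of $\hat B_u$.
  The derivative of the premiums with respect to $r_u$ is therefore
  nonpositive, that is,
  \[
    R_{u+1}-2R_u+R_{u-1}\ge-36^2/R_u^3 .
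  \]
  The same holds if $r_u=0$, as the left side is then nonnegative.
  From the definition of $p$ we have $36/R_t^2\le p$ and
  $|R_{t+1}-R_t|\le pR_t/2$.  If~\eqref{eq:window} holds for all
  indices less than $j$, summing twice gives
  \[
    R_{t+j}\ge R_t-\frac{jpR_t}2-\binom j2\frac{8\cdot36^2}{R_t^3}
    \ge R_t\Bigl(1-\frac{jp}2-4(jp)^2\Bigr)\ge\frac58R_t .
  \]
  Thus~\eqref{eq:window} follows by induction.

  If $n\ge1$, then $p\le1/4$ and $R_t\ge6/\sqrt p\ge12$.  Since
  $R_T=1$, it follows from~\eqref{eq:window} that $t+n<T$.  Hence in
  all cases we may apply the $(n,\theta)$-coupling to the shock in
  period $t+1$.  We keep the band fixed, so that $r^\pm_{t+j}$ becomes
  $r^\pm_{t+j}\mp\phi_j\eta$.  We have $|\eta|\le2\theta\le R_t/12$.
  Hence, for $1\le j\le n$, the new value of $R_{t+j}$ is at least
  $5R_t/12\ge1$, and the new reserves are nonnegative.  Doing this for
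  every store gives a feasible point of
  $\Qs_{t+1}(S_t+\xi_{t+1})$.

  We compare its expected objective with the sum of the terms of index
  greater than $t$ in the old solution.  The terms in $\hat B$ are
  unchanged, and those in $L$ are unchanged in mean.  For a vector
  $\zeta$ of independent centred variables, condition~(C) and Jensen's
  inequality, applied to one coordinate at a time, give
  \begin{equation}
    \label{eq:smooth}
    \E C_u(x+\zeta)\le C_u(x)+\tfrac12\sum_i\Gamma_i\E\zeta_i^2 .
  \end{equation}
  By Lemma~\ref{lem:couple} and the bound $1/(n+1)<4p$, each store
  therefore adds at most $\frac12\Gamma(2p+6p)=4\Gamma p$ to the
  expected trading cost.  In the premiums the terms of first order in
  $\eta$ have mean zero.  By Taylor's theorem their expected increase
  is at most $8\Gamma$ times
  \[
    \frac2{36}\cdot\frac n{(n+1)^2}
    +\frac n3\sum_\pm\frac{108}{(5R^\pm_t/12)^4}
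    \le\frac{2p}9+\frac9p\Bigl(\frac{12}5\Bigr)^4\Bigl(\frac p{36}\Bigr)^2
    \le\frac p2 .
  \]
  The total for the store is at most $8\Gamma p$, which is exactly the
  premium with index $t$.

  The remaining terms with index $t$ are at least the true cost
  incurred in period $t$, which we take to be zero for $t=0$.  Hence
  $\E W_t-\E W_{t+1}$ is at least the expected true cost of that
  period.  Finally $W_T$ is the true cost of period $T$.  Summing over
  $t$ gives the result.
\end{proof}

\section{Characterisation of the cost of uncertainty}
\label{sec:char}

We now show that every control implicitly holds reserves, and pays for
them through the variance of its trades.  For an integrable random
variable $Y$, with independent copy $Y'$, define its \emph{spread} to
be $\mu(Y)=\frac14\E|Y-Y'|$.  This is a multiple of the Gini mean
difference.  It is a seminorm, and
\begin{equation}
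  \label{eq:spread}
  \mu(Y)\le\E(Y-\E Y)^+,\qquad \mu(Y)^2\le\tfrac18\Var Y .
\end{equation}

\begin{lemma}
  \label{lem:growth}
  Let $\xi$ be independent of $Y$, with $\E\xi=0$, $\E\xi^2\ge\nu$ and
  $\E\xi^4\le1$.  Put $a=\nu^{3/2}/52$ and $\psi(r)=a/(r+1)$.  Then
  $\mu(Y+\xi)\ge\mu(Y)+\psi(\mu(Y))$.
\end{lemma}

\begin{proof}
  Write $\varphi$ for characteristic functions.  The classical formula
  $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$ gives
  \[
    \mu(Y+\xi)-\mu(Y)=\frac1{2\pi}\int_0^\infty|\varphi_Y(\omega)|^2\,
    \frac{1-|\varphi_\xi(\omega)|^2}{\omega^2}\,d\omega ,
  \]
  in which the integrand is nonnegative.  Let
  $0<\omega\le\omega_0:=\sqrt\nu/(4\mu(Y)+4)$.  Since $\cos x\ge1-|x|$,
  we have $|\varphi_Y(\omega)|^2\ge1-4\omega\mu(Y)\ge1-\omega/\omega_0$.
  Since $1-\cos x\ge x^2/2-x^4/24$ and $\E(\xi-\xi')^4\le8$, the second
  factor is at least $\nu-\omega^2/3\ge47\nu/48$.  The right side is
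  therefore at least $47\nu\omega_0/(192\pi)\ge\psi(\mu(Y))$.
\end{proof}

\begin{proposition}
  \label{prop:principle}
  Assume \textup{(S)}.  Fix any control and any store with $\sigma_i=1$,
  and omit its index.  There are numbers $r_t$ with
  $0\le r_t\le\E(S_t-\E S_t)^+$ such that
  \[
    \sum_{t=1}^T\Bigl[(\Delta r_t)^2+\frac1{(r_{t-1}+1)^2}\Bigr]
    \le\frac{338}{\nu^3}\sum_{t=1}^T\Var X_t .
  \]
\end{proposition}

\begin{proof}
  Put $e_t=\mu(X_t)$.  Since $S_{t-1}+\xi_t=S_t-X_t$,
  Lemma~\ref{lem:growth} gives
  \[
    \mu(S_t)\ge\mu(S_{t-1})+\psi(\mu(S_{t-1}))-e_t .
  \]
  Define $r_0=0$ and $r_t=(r_{t-1}+\psi(r_{t-1})-e_t)^+$.  The function
  $r+\psi(r)$ is increasing, so $r_t\le\mu(S_t)$ by induction.  This
  gives the required upper bound on $r_t$, and in particular $r_T=0$.
  Also $0\le\psi(r_{t-1})-\Delta r_t\le e_t$.  By Taylor's theorem,
  \[
    \psi(r_{t-1})\Delta r_t
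    \le a\log\frac{1+r_t}{1+r_{t-1}}+\frac a2(\Delta r_t)^2 ,
  \]
  and the logarithms sum to zero.  Hence
  \[
    \sum_te_t^2\ge\sum_t\bigl(\psi(r_{t-1})-\Delta r_t\bigr)^2
    \ge\sum_t\psi(r_{t-1})^2+(1-a)\sum_t(\Delta r_t)^2 .
  \]
  As $1-a\ge a^2$ and $52^2/8=338$, the result follows
  from~\eqref{eq:spread}.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Under \textup{(C)} and \textup{(S)},
  \[
    G\;\le\;J_\Qs-D\;\le\;Q-D\;\le\;4\cdot10^5\,\kappa\,\nu^{-3}\,G .
  \]
\end{theorem}

\begin{proof}
  The first inequality is trivial and the second is
  Theorem~\ref{thm:upper}.  For the third, take any control and put
  $m_t=\E S_t$, so that $\E X_t=\Delta m_t$.  By~(C) and Jensen's
  inequality,
  \begin{equation}
    \label{eq:three}
    J-D\ge[\Phi(m)-D]+\sum_{i,t}\E\hat B_{it}(S_{it})
    +\sum_{i,t}\frac{\Gamma_i}{2\kappa}\Var X_{it}.
  \end{equation}
  All three terms are nonnegative, the first by~\eqref{eq:Phi}.

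  In $\Qs$ take $s=m$, and take both reserves of each store from
  Proposition~\ref{prop:principle}.  Omitting indices, the band lies
  in $[\E\min(S,m),\,\E\max(S,m)]\subseteq K$, so this choice is
  feasible.  Since $\hat B$ is convex and nonnegative,
  \[
    \hat B(\E\max(S,m))\le\E\hat B(S)+\hat B(m)\le2\,\E\hat B(S),
  \]
  and similarly at the lower end.  Thus the second term
  of~\eqref{eq:Q} is at most twice the second term
  of~\eqref{eq:three}.  By Proposition~\ref{prop:principle} the
  premiums total at most
  $576\cdot338\,\nu^{-3}\sum_{i,t}\Gamma_i\Var X_{it}$.  This is at
  most $4\cdot10^5\kappa\nu^{-3}$ times the third term
  of~\eqref{eq:three}.  Taking the infimum over controls completes the
  proof.
\end{proof}

\begin{remark}
  Independence between stores was used only in~\eqref{eq:smooth}.  If
  $C_t(x)-\frac12\sum_i\Gamma_ix_i^2$ is jointly concave, then
  Theorem~\ref{thm:main} holds whatever the dependence between the
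  shocks of a single period.
\end{remark}

\section{Determination of the functions $A_t$}
\label{sec:A}

We now take $d=1$ and return to the scheme of~\cite{CZ}, which has no
reserve variables.  Given convex functions $A_t$, it uses the
following problem.
\begin{itemize}
\item[$\Ps$:] choose $s_t\in K_t$ so as to minimise
  $\sum_t[C_t(\Delta s_t)+A_t(s_t)]$.
\end{itemize}
In each period $t$ the remaining part of this problem is solved from
the level $S_{t-1}+\xi_t$, and its first step is carried out.  The
functions $A_t$ are fixed in advance, so the plan changes only when a
nonzero shock occurs.  Let $J_\Ps$ be the cost~\eqref{eq:J} of this
control.

Let $(s^*,r^\pm)$ solve $\Qs$, let $b_t$ be the maximum of $\hat B_t$
over its band, and define
\[
  [l_t,h_t]=\{z:\ s^0_t+z\in K_t,\ \hat B_t(s^0_t+z)\le b_t\}.
\]
This interval contains $0$.  If the $B_t$ vanish it is simply
$K_t-s^0_t$, and $\Qs$ need not be solved.  Define a \emph{floor} and
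a \emph{ceiling} by
\begin{equation}
  \label{eq:floor}
  f_t=\max_{t\le u\le T}\bigl(l_u-\sigma\sqrt{u-t}\bigr)-\sigma,\qquad
  g_t=\min_{t\le u\le T}\bigl(h_u+\sigma\sqrt{u-t}\bigr)+\sigma .
\end{equation}
Thus $-f_t$ is essentially the least margin which the shock-free plan
will have in the future, each margin being credited with the typical
size of the shocks accumulated by then.  With $\beta=500\kappa^2$, put
\begin{equation}
  \label{eq:A}
  H_t(z)=\Gamma\beta^2\sigma^4
  \Bigl[\frac1{(z-f_t)^2}+\frac1{(g_t-z)^2}\Bigr],\qquad
  A_t(s)=L_t(s)+H_t(s-s^0_t)
\end{equation}
for $s-s^0_t\in[l_t,h_t]\cap(f_t,g_t)$, and $A_t(s)=\infty$ otherwise.

\begin{theorem}
  \label{thm:A}
  Suppose that $d=1$, that \textup{(C)} and \textup{(S)} hold, and that
  the convex functions $A_t$ are given by~\eqref{eq:A}.  Then
  $J_\Ps-D\le c_1\kappa^6\nu^{-3}G$, where $c_1$ is an absolute
  constant.
\end{theorem}

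\begin{proof}
  Choose units so that $\sigma=\Gamma=1$.  Let $z_t$ and $v_t$ denote
  the deviations of the level and the trade from $s^0_t$ and
  $x^0_t=\Delta s^0_t$.  Put
  \[
    \hat C_t(v)=C_t(x^0_t+v)-C_t(x^0_t)-C_t'(x^0_t)v .
  \]
  Let $\lambda_t=(\partial\Phi/\partial s_t)(s^0)$ for $0<t<T$, and
  $\lambda_T=0$.  By~\eqref{eq:Phi}, $\lambda_tz\ge0$ on $[l_t,h_t]$.
  Summation by parts shows that, up to a term depending only on the
  starting level, each problem solved by the control has objective
  \begin{equation}
    \label{eq:reduced}
    \sum_{j\ge t}\bigl[\hat C_j(v_j)+\lambda_jz_j+H_j(z_j)\bigr].
  \end{equation}
  The plan $z=0$ has finite cost, and the minimiser exists and is
  unique.  Let $W_t$ be the minimum of~\eqref{eq:reduced} in period
  $t$.  Let $W_0$ be the minimum for $t=1$ when $\xi_1$ is replaced by
  zero.  Since the shocks are centred, the same summation by parts
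  gives
  \begin{equation}
    \label{eq:JP}
    J_\Ps-D\le\E\sum_t\bigl[\hat C_t(v_t)+\lambda_tz_t\bigr]+\sum_tb_t,
    \qquad\text{where }\sum_tb_t\le Q-D .
  \end{equation}
  From~\eqref{eq:floor} we have $f_t\ge l_t-1$, $g_t\le h_t+1$ and
  \begin{equation}
    \label{eq:holder}
    f_{t+k}\le f_t+\sqrt k,\qquad g_{t+k}\ge g_t-\sqrt k .
  \end{equation}

  \emph{Step 1: an optimal plan cannot move quickly away from zero.}
  Consider the plan made in a period $t$ with $1\le t<T$.  Put
  $y_j=\hat C_j'(v_j)$ and $\rho_j=\min(z_j-f_j,\,g_j-z_j)$.  By~(C),
  $y_j$ has the sign of $v_j$, and $|y_j|\le|v_j|\le\kappa|y_j|$.  For
  $t\le j<T$, optimality in $z_j$ shows that $y_{j+1}-y_j-H_j'(z_j)$
  is a subgradient at $z_j$ of the function $\lambda_jz$ restricted to
  $[l_j,h_j]$.  That function is minimised at $0$, so
  \begin{equation}
    \label{eq:euler}
    \begin{aligned}
      y_{j+1}&\ge y_j-2\beta^2/(z_j-f_j)^3&&\text{if }z_j>0,\\
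      y_{j+1}&\le y_j+2\beta^2/(g_j-z_j)^3&&\text{if }z_j<0.
    \end{aligned}
  \end{equation}
  We claim that also
  \begin{equation}
    \label{eq:away}
    y_{j+1}\le6\beta/\rho_j\ \text{ if }z_j\ge0,\qquad
    y_{j+1}\ge-6\beta/\rho_j\ \text{ if }z_j\le0 .
  \end{equation}
  Suppose that $z_j\ge0$ and $y_{j+1}>2\alpha$, where
  $\alpha=3\beta/\rho_j$.  Suppose also that $y_{j+1},\dots,y_{j+n}$
  all exceed $\alpha$, with $j+n<T$.  For $1\le k\le n$ we then have
  $z_{j+k}>0$.  By~\eqref{eq:holder}, and as $\alpha\rho_j\ge1$,
  \[
    z_{j+k}-f_{j+k}\ge\rho_j+k\alpha-\sqrt k\ge(\rho_j+k\alpha)/2 .
  \]
  So~\eqref{eq:euler} gives
  \[
    y_{j+n+1}>2\alpha-\sum_{k\ge1}\frac{16\beta^2}{(\rho_j+k\alpha)^3}
    \ge2\alpha-\frac{8\beta^2}{\alpha\rho_j^2}>\alpha .
  \]
  By induction the plan increases until time $T$, which contradicts
  $z_T=0$.  The other half of~\eqref{eq:away} is symmetric.

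  \emph{Step 2: the cost of a shock.}  Put $\rho=\rho_t$,
  $w=|v_t|+\beta/\rho$ and $n=\lfloor\beta/(52\kappa w^2)\rfloor$.
  Then $n\le\rho/(52\kappa w)\le\rho^2/(52\beta)$.  We claim that
  \begin{equation}
    \label{eq:window2}
    \rho_{t+k}\ge\rho/2,\qquad0\le k\le\min(n,T-t).
  \end{equation}
  Suppose this holds for all indices less than $k$.  For
  $t\le j<t+k$, the bounds \eqref{eq:euler} and~\eqref{eq:away}
  together give
  $|y_{j+1}|\le\max(12\beta/\rho,\ |y_j|+16\beta^2/\rho^3)$.  Hence
  $|y_{j+1}|\le12w+16n\beta^2/\rho^3\le13w$, and so
  $|z_{t+k}-z_t|\le13\kappa wn\le\rho/4$.  As $\sqrt k\le\rho/4$, the
  claim follows from~\eqref{eq:holder}.

  If $n\ge1$ then $\rho>7$.  Since $\rho_T=1$, we always have
  $t+n<T$.  Apply the $(n,\rho/8)$-coupling to the next shock.  Each
  altered level stays at distance at least $\rho/4>1$ from the floor
  and the ceiling, and so remains in $[l_j,h_j]$.  The linear terms are
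  unchanged in mean, and $H_j''\le12\beta^2(4/\rho)^4$ between the old
  and new levels.  By Lemma~\ref{lem:couple} the expected increase in
  the objective is at most
  \[
    \frac4{\rho^2}+\frac3{4(n+1)}+\frac{512\,\beta^2n}{\rho^4}
    \le\frac{53\kappa w^2}\beta
    \le\frac12\bigl[\hat C_t(v_t)+H_t(z_t)\bigr].
  \]
  The last step uses $w^2\le4\kappa[\hat C_t(v_t)+H_t(z_t)]$ and the
  value of $\beta$.  Thus, for $1\le t<T$,
  \[
    \E W_t-\E W_{t+1}\ge\tfrac12\E\bigl[\hat C_t(v_t)+\lambda_tz_t\bigr].
  \]
  Also $W_T\ge\hat C_T(v_T)$, and cancelling the first shock at once
  shows that $\E W_1\le W_0+\frac12$.  Hence~\eqref{eq:JP} gives
  \begin{equation}
    \label{eq:JP2}
    J_\Ps-D\le2W_0+1+(Q-D).
  \end{equation}

  \emph{Step 3: a bound on $W_0$.}  Put $m=s^*-s^0$ and
  $r_t=\min(r^-_t,r^+_t)$, so that $r_0=r_T=0$.  From~\eqref{eq:Q},
  \begin{equation}
    \label{eq:energy}
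    Q-D\ge\sum_{t=1}^T\Bigl[\frac{(\Delta m_t)^2}{2\kappa}+\lambda_tm_t
      +\frac29(\Delta r_t)^2+\frac{288}{(r_t+1)^2}\Bigr].
  \end{equation}
  Let $\bar m_t$ be the point of $[-r_t,r_t]$ nearest to $m_t$, and put
  $p_t=r_t-\bar m_t\ge0$ and $q_t=r_t+\bar m_t\ge0$.  The interval
  $[-p_t,q_t]$ lies in the convex hull of $0$ and
  $[m_t-r_t,m_t+r_t]$, and hence in $[l_t,h_t]$.  On this hull
  $\lambda_tz\le2\lambda_tm_t$, because $\lambda_t(m_t\pm r_t)\ge0$.
  Define $M_T=0$ and, for $t<T$,
  \[
    M_t=\max_{u>t}\frac1{u-t}\sum_{j=t+1}^u(|\Delta p_j|+|\Delta q_j|).
  \]
  The Hardy--Littlewood maximal inequality~\cite{HL} states that the
  one-sided maximal averages of a sequence have at most twice its
  $\ell^2$ norm.  Since $|\Delta p_j|$ and $|\Delta q_j|$ are at most
  $|\Delta m_j|+2|\Delta r_j|$, it follows from~\eqref{eq:energy} that
  $\sum_tM_t^2=O(\kappa(Q-D))$.  Here and in the rest of the proof the
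  implied constants are absolute.

  Let $\hat p_t=\min_{u\ge t}(p_u+\sqrt{u-t})$, so that
  $0\le\hat p_t\le p_t$.  If this minimum is attained at some $u>t$,
  then $\sqrt{u-t}\le p_t-p_u\le(u-t)M_t$, whence
  \begin{equation}
    \label{eq:max}
    1/\hat p_t\le1/\sqrt{u-t}\le M_t .
  \end{equation}
  If $\hat p_t=p_t$ then $\hat p_{t+1}-\hat p_t\le M_t$, and otherwise
  $\hat p_{t+1}\le\hat p_t$.  If $\hat p_{t+1}=p_{t+1}$ then
  $\hat p_t-\hat p_{t+1}\le M_t$.  Otherwise $\hat p_{t+1}$ is attained
  at some $u>t+1$, and~\eqref{eq:max} gives
  $\hat p_t-\hat p_{t+1}\le\sqrt{u-t}-\sqrt{u-t-1}\le M_{t+1}$.  In all
  cases $|\hat p_{t+1}-\hat p_t|\le M_t+M_{t+1}$.  Define $\hat q$ from
  $q$ in the same way.

  Consider the plan $z_t=(\hat q_t-\hat p_t)/2$.  It has $z_0=z_T=0$,
  $z_t\in[-p_t,q_t]$ and $|\Delta z_t|\le M_{t-1}+M_t$.
  By~\eqref{eq:floor}, $f_t\le-\hat p_t-1$ and $g_t\ge\hat q_t+1$.  So
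  this plan has $\rho_t\ge1+(\hat p_t+\hat q_t)/2$.  Either the right
  side equals $1+r_t$, or~\eqref{eq:max} applies to $\hat p_t$ or to
  $\hat q_t$.  Thus $1/\rho_t\le1/(1+r_t)+2M_t$.  Substituting
  in~\eqref{eq:reduced} and using~\eqref{eq:energy}, we obtain
  $W_0=O(\beta^2\kappa(Q-D))$.  Finally $Q-D\ge1$
  by~\eqref{eq:energy}.  The result now follows from~\eqref{eq:JP2} and
  Theorem~\ref{thm:main}.
\end{proof}

\section{Penalties which depend on the level alone}
\label{sec:fixed}

The functions~\eqref{eq:A} depend on the prices through $s^0$.  It
would be simpler to use one function $A$ at all times, as in the
examples of~\cite{CZ}, and Theorem~\ref{thm:main} might suggest the
inverse square of the distance to the capacity limits.  We show that
no such choice has a constant-factor guarantee.  A penalty which is
mild enough for a store that stays near its limits is too mild for one
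that visits them only briefly.

\begin{theorem}
  \label{thm:fixed}
  Consider a single store with $K_t=[0,E]$ for $0<t<T$, initial and
  final level $E/2$, $B_t=0$, $C_t(x)=c_tx+x^2/2$, and shocks equal to
  $\pm1$ with equal probabilities.  Let $A$ be any lower
  semicontinuous convex function on $[0,E]$ which is finite on
  $(0,E)$, and take $A_t=A$ in $\Ps$.  Then
  \[
    \Lambda:=\sup_{T,\,(c_t)}\frac{J_\Ps-D}{G}\ge c_2E^{1/8},
  \]
  where $c_2>0$ is an absolute constant.
\end{theorem}

\begin{proof}
  We have $\Lambda\ge1$, and may suppose that $\Lambda$ is finite.
  Extend $A$ by $+\infty$ outside $[0,E]$.  In this proof $O(1)$
  denotes a quantity which stays bounded as $T\to\infty$.

  \emph{Step 1: $A$ cannot be steep.}  Put $F=4\cdot10^4\Lambda^3$.  We
  show that the one-sided derivatives of $A$ satisfy
  \begin{equation}
    \label{eq:slope}
    -A'_-(e)\le F/e^3,\qquad A'_+(E-e)\le F/e^3,\qquad0<e\le E/2 .
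  \end{equation}
  By symmetry it is enough to prove the first bound.  Suppose that
  $\delta=-A'_-(e)>0$, and take $c_t=-\delta t$.  After removing a
  constant common to all costs, the cost of a control is
  $\frac12\E\sum_tX_t^2+\delta\,\E\sum_{0<t<T}S_t$, and $D=O(1)$.

  The function $A(s)+\delta s$ is nonincreasing on $[0,e]$.  Hence a
  plan starting from a level $y$ is made no worse by replacing each
  level $s$ with $\max(s,\min(y,e))$.  The optimal plan is unique, so
  $S_t\ge\min(S_{t-1}+\xi_t,e)$.  Thus $S_t$ dominates the walk which
  has the same shocks, starts at $e/2$, and is truncated to $[0,e]$ at
  each step.  By symmetry this walk has mean $e/2$, so
  $J_\Ps\ge\delta e(T-1)/2$.

  Now take the level and both reserves in $\Qs$ equal to
  $r=e/(4\Lambda)$ for $0<t<T$.  Theorem~\ref{thm:upper} gives
  $V\le(\delta r+576/r^2)T+O(1)$.  Letting $T\to\infty$, we find
  $\delta e/2\le\Lambda(\delta r+576/r^2)$, and so $\delta\le F/e^3$.

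  \emph{Step 2: prices for which the penalty acts too late.}  Let
  $\tau\ge2$ and $w\ge7\tau$ be integers such that
  \begin{equation}
    \label{eq:param}
    2400Fw^3\le\min(\tau^4,\,E^3/64).
  \end{equation}
  In particular $w\le E/4$.  For $0<t<T$ let $m_t=E-w$ if
  $t\equiv0\pmod\tau$, and $m_t=w$ if $t\equiv1\pmod\tau$.  At all
  other times let $m_t=E/2$.  Take $c_t=-\Delta m_t$, so that $s^0=m$.
  With $z_t=S_t-m_t$ and $v_t=X_t-\Delta m_t$, we have
  $J_\Ps-D=\frac12\E\sum_tv_t^2$.  Taking $s=m$ in $\Qs$, with both
  reserves equal to $w$ for $0<t<T$, gives
  \begin{equation}
    \label{eq:Gspike}
    G\le576\,T/w^2+O(1).
  \end{equation}
  Put $\epsilon=1/(12w)$.  We claim that
  \begin{equation}
    \label{eq:idle}
    |v_t|\le\epsilon\qquad\text{if $|z_{t-1}|\le w-2\tau$ and
      $t\le T-50w^2$.}
  \end{equation}
  Suppose instead that $v_t<-\epsilon$, and consider the plan made in
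  period $t$.  By optimality, $v_{j+1}-v_j$ is a subgradient of $A$ at
  the planned level $s_j$.  As long as the planned $v_j$ are negative
  we have $z_j\le w-\tau$.  Then $s_j\le E-\tau$ if $j\equiv0$, and
  $s_j\le3E/4$ otherwise.  By \eqref{eq:slope} and~\eqref{eq:param},
  the increase in $v_j$ over at most $49w^2$ such steps is at most
  \[
    50w^2F(\tau^{-4}+64E^{-3})\le\epsilon/2 .
  \]
  So $v_j<-\epsilon/2$ for $t\le j\le t+49w^2$, and hence $z_j<-w$ for
  $t+48w^2\le j\le t+49w^2$.  This range contains some $j\equiv1$, at
  which the plan is infeasible.  The case $v_t>\epsilon$ is symmetric,
  and~\eqref{eq:idle} follows.

  \emph{Step 3: late action is expensive.}  Put $U=\E\sum_t|v_t|$.  For
  an interval $I$ of length $\ell$ we have
  \begin{equation}
    \label{eq:occupy}
    \E\,\#\{t:z_{t-1}\in I\}\le(\ell+2)U .
  \end{equation}
  To see this, take a convex function $\chi$ with $|\chi'|\le\ell+2$
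  everywhere and $\chi''=2$ within distance $1$ of $I$.  A shock never
  decreases $\chi(z)$ in mean, and increases it by $1$ in mean when
  $z\in I$.  The trade decreases it by at most $(\ell+2)|v_t|$.  As
  $z_T=z_0$, this proves~\eqref{eq:occupy}.

  If $|z_{t-1}|>w+2\tau$, then the capacity constraints or the final
  condition force $\sum_{j=t}^{t+\tau-1}|v_j|\ge\tau$, where $v_j=0$
  for $j>T$.  The expected number of such $t$ is therefore at most
  $U$.  Together with~\eqref{eq:occupy} this gives
  \[
    T\le(2w+4\tau+3)U\le3wU,\qquad
    N:=\E\,\#\{t:|z_{t-1}|>w-2\tau\}\le13\tau U .
  \]
  The periods covered by~\eqref{eq:idle} contribute at most
  $\epsilon T\le U/4$ to $U$.  The last $50w^2$ periods contribute
  $O(1)$.  So, for large $T$, the periods counted by $N$ contribute at
  least $U/2$.  By the Cauchy--Schwarz inequality,
  \[
    \E\sum_tv_t^2\ge\frac{U^2}{4N}\ge\frac T{156\,w\tau}.
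  \]
  Comparison with~\eqref{eq:Gspike} shows that
  $w/\tau\le312\cdot576\,\Lambda<2\cdot10^5\Lambda$.

  Finally choose $k=\lceil2\cdot10^5\Lambda\rceil$,
  $\tau=\lceil2400Fk^3\rceil$ and $w=k\tau$.  These violate the last
  conclusion, although $2400Fw^3\le\tau^4$.  Hence the other part
  of~\eqref{eq:param} fails, that is, $E<4(2400F)^{1/3}w$.  The right
  side is at most an absolute constant times $\Lambda^8$.
\end{proof}

\section{Examples}
\label{sec:examples}

Theorem~\ref{thm:main} allows the order of $G$ to be read off from a
deterministic calculation.  We take one store of capacity $E$, with
$B_t=0$, $C_t(x)=c_tx+\frac12\Gamma x^2$, and shocks satisfying~(S).
We write $r_t=\min(r^-_t,r^+_t)$, and use $\asymp$ for equality up to
factors depending only on $\nu$.

Suppose first that the price falls by $\delta\ge0$ in each period.  As
in the previous section, this is equivalent to a holding cost
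$\delta s_t$.  Every plan has $r_t\le\min(s_t,E/2)$, and a constant
plan may have $s_t=r^\pm_t=r$ for any $r\le E/2$.  So, for all large
$T$,
\[
  \frac GT\asymp\min_{0\le r\le E/2}
  \Bigl[\delta r+\frac{\Gamma\sigma^4}{(r+\sigma)^2}\Bigr].
\]
For constant prices this is of order $\Gamma\sigma^4/(E+\sigma)^2$.
For $\Gamma\sigma^4/E^3\le\delta\le\Gamma\sigma$ it is of order
$\Gamma^{1/3}\delta^{2/3}\sigma^{4/3}$.  These agree with the Brownian
scalings in \cite{LS} and~\cite{FS}.

Next consider a regular price cycle, in units with $\Gamma=\sigma=1$.
Let $E\ge\tau\ge2$, let $T$ be a multiple of $2\tau$, and let the
store start and finish empty.  Suppose that the price alternates
between a low and a high value in blocks of $\tau$ periods, the
difference being at least $2E/\tau+1$.  The shock-free plan fills and
empties the store at a constant rate, and $|\lambda_t|\ge1$ at the
interior turning times.  Then
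\[
  \frac GT\asymp\frac{\log\tau}\tau .
\]
For the upper bound, take $s=s^0$ in $\Qs$, with both reserves equal
to the square root of the distance to the nearest multiple of $\tau$.
For the lower bound use~\eqref{eq:energy}.  At a turning time
$\lambda_tm_t\ge r_t\ge\log(1+r_t)$, and at all times
\[
  (r_{t+1}-r_t)^2+\frac1{(1+r_t)^2}\ge2\log\frac{1+r_{t+1}}{1+r_t}.
\]
A block whose largest reserve is $\bar r$ therefore contributes at
least a constant multiple of $\log(1+\bar r)+\tau/(1+\bar r)^2$, and
hence of $\log\tau$.

In each of these regimes, re-solving with the one
premium~\eqref{eq:premium} attains the stated order.

\end{document}
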